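# How Far from the Data is the Discriminative Posterior?

Claude

*Autonomous unpublished manuscript*

## Abstract

When a generative model is incorrect, samples from its discriminative posterior have been seen to lie outside the region occupied by the data. We determine how far they go, and what they gain, for Gaussian mixtures with a fixed variance. If the class probability has smoothness $s$, a joint Kullback–Leibler error $B$ allows a conditional error of order $(\sqrt B\log B)^{-s}$, and this order is exact in every dimension. Under a Dirichlet process prior with a heavy-tailed base measure, the discriminative posterior becomes consistent by sending its components to infinity, while the ordinary posterior can be inconsistent. With a fixed concentration parameter, its rate is minimax up to logarithms exactly when the dimension is at least four. A vanishing concentration parameter gives the minimax rate in lower dimensions too, but there a single unlabeled observation destroys it.

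## 1 Introduction

The discriminative posterior of a joint model $p(y,x|\theta)$ is the prior multiplied by the conditional likelihood. Puolamäki, Salojärvi, Savia and Kaski [1, 2] derived it from axioms as the appropriate posterior for predicting $y$ from $x$ with an incorrect model. In an experiment with a Gaussian mixture of the wrong variance, they noticed that ordinary posterior samples stayed among the data and discriminative samples did not. They considered this typical and chose their proposal distributions accordingly [1, Sections 4.1.2 and 4.2.4]. We ask whether a good classifier is forced to leave the data, and how far the posterior actually goes.

If the covariances are free, distance says little about the classifier. Ristad and Yianilos [3] showed that a Gaussian mixture can then be reparameterized to have its means in any small ball, without changing the class probabilities. If the variance is fixed, the log-odds are a difference of two log-sum-exp functions, and such differences approximate every continuous function on a compact convex set [4]. That theorem does not say what the approximation costs in generative fit. To our knowledge, no lower bound on this cost is known.

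A second line of work concerns posterior convergence. Kleijn and van der Vaart [5] treat the ordinary posterior of an incorrect fixed-variance mixture, which converges to the Kullback–Leibler projection of the truth. Norets and Pati [6] obtain adaptive, nearly minimax rates for conditional mixtures by keeping the means inside the covariate domain and letting the variance shrink. Bariletto et al. [7] give rates for softmax-gated mixtures when the truth is itself such a mixture. In our setting the variance cannot shrink and the generative model stays wrong.

We show that moving to distance $R$ from the data has the same effect as dividing the variance by $R$. This gives the exact trade-off between the two cost functions of [1], including its logarithm. It also gives matching upper and lower bounds for the posterior. The bounds cover unlabeled observations that enter through their generative likelihood, so they address, for this way of using them, the question on which [1] ends. Unlabeled data are known to be able to hurt an incorrect model [8]. Here one observation can change the exponent of the convergence rate.

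## 2 Theory

### 2.1 Generative Error is a Squared Distance

Let $y\in\{0,1\}$ and $\Omega=[-1,1]^d$. The true density $\tilde p(x)$ vanishes outside $\Omega$ and lies between two positive constants on $\Omega$. The true class probability is $\tilde\eta(x)=\tilde p(1|x)$.

We call $\tilde\eta$ *$s$-smooth*, for $s>0$, if it extends to a function on $\mathbb R^d$ with two properties:

1. It is $2\pi$-periodic in each coordinate and has values in $[\delta,1-\delta]$ for some $\delta>0$.
2. For every integer $\xi\ge1$ it is uniformly within $A\xi^{-s}$ of a real trigonometric polynomial of degree at most $\xi$ in each coordinate.

By Jackson's theorem, this includes all Hölder functions of order $s$ from $\Omega$ to $(0,1)$. Positive constants $c,C$ may change from line to line. They depend on $d$, $s$ and the fixed features of the truth and the prior, but never on $\theta$ or the sample size.

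The parameter $\theta$ is any probability measure on $\{0,1\}\times\mathbb R^d$, and the model is

$$p(y,x|\theta)=(2\pi)^{-d/2}\int e^{-|x-\mu|^2/2}\,\theta(y,d\mu).$$

Since $\theta$ is arbitrary, this includes all Gaussian mixtures whose covariances are at least $I$. The classifier is

$$\eta_\theta(x)=\frac{L_1(x)}{L(x)},\qquad L_y(x)=\int e^{\mu\cdot x-|\mu|^2/2}\,\theta(y,d\mu),\qquad L=L_0+L_1 .$$

As in [1], $K_{MAP}(\theta)$ is the Kullback–Leibler divergence from the true joint distribution to the model, and $K_{COND}(\theta)$ is the average divergence between the conditionals. Their difference $K_X$ is the divergence between the marginals of $x$. We also use the squared error

$$\mathcal E(\theta)=\int(\eta_\theta-\tilde\eta)^2\,\tilde p\,dx .$$

Pinsker's inequality gives $K_{COND}\ge2\mathcal E$.

We measure the distance of the model from the data by

$$R(\theta)=2+u(0),\qquad u(x)=\Big(-2\log\int e^{-|x-\mu|^2/2}\,d\theta\Big)^{1/2}.$$

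If all means satisfy $|\mu|\le t$, then $u(0)\le t$. Conversely, the definition gives

$$\theta\{|\mu|\le t\}\le e^{(t^2-u(0)^2)/2}. \tag{1}$$

A large $R$ therefore means that almost all of the mixing weight is far from $\Omega$.

**Proposition 2.1** *The function $u$ is 1-Lipschitz, and $|K_X-R^2/2|\le CR$. If $R(\theta)\le r$ and $x\in\Omega$, then $L(x)\ge e^{-Cr^2}$, and the components with $|\mu|>Cr$ contribute at most a fraction $e^{-r^2}$ of $L(x)$.*

**Proof** See Appendix A.1.

### 2.2 A Good Classifier is Far from the Data

The best conditional error available for a given joint error is

$$F(B)=\inf\{K_{COND}(\theta):K_{MAP}(\theta)\le B\}.$$

Our lower bounds use the $s$-smooth function

$$\eta_*=\tfrac12+a\,w,\qquad w(x)=\sum_{k\ge0}2^{-ks}\cos(2^kx_1),\qquad 0<a\,w(0)<\tfrac12 .$$

**Theorem 2.2** *Let $d\ge1$ and $s>0$.*

*(i) For every $s$-smooth truth and all large $B$, we have $F(B)\le C(\sqrt B\log B)^{-s}$.*

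*(ii) If $\tilde\eta=\eta_*$, then every $\theta$ satisfies*

$$\mathcal E(\theta)\ge c\,\big(R(\theta)\log R(\theta)\big)^{-s}, \tag{2}$$

*and $F(B)\asymp(\sqrt B\log B)^{-s}$ as $B\to\infty$.*

*(iii) For any $s$-smooth $\eta$, at most one of the $s$-smooth truths $\eta+tw$, $t\in\mathbb R$, has $F(B)=o\big((\sqrt B\log B)^{-s}\big)$.*

Part (iii) shows that truths with a better trade-off are exceptional. The proof rests on two propositions. The first imitates narrow Gaussians by distant ones.

**Proposition 2.3** *Let the truth be $s$-smooth. For every $\lambda$ above a constant $\lambda_0\ge2$, there is a discrete $\theta_\lambda$ with*

$$\sup_\Omega|\eta_{\theta_\lambda}-\tilde\eta|\le C(\lambda\log\lambda)^{-s/2}.$$

*It has at most $C(\lambda\log\lambda)^{d/2}$ atoms, all with $|\mu|\le C\lambda$ and weight at least $e^{-C\lambda^2}$. Atoms of the same class are at least distance 1 apart.*

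**Proof** See Appendix A.2.

The second is a converse. Multiplying all components by a common Gaussian factor leaves the classifier unchanged, which is the kind of degeneracy studied in [3]. The new point is that an average of such factors makes the marginal density bounded, whatever the original weights were. Write $\Omega_0=[-\frac12,\frac12]^d$.

**Proposition 2.4** *There is a constant $C_0$ with the following property. For every $\theta$ and $\lambda\ge C_0R(\theta)$, there is a mixture $q(y,x)$ of Gaussians with covariance $I/\lambda$ such that $q(1|x)=\eta_\theta(x)$ for all $x$. Its marginal density satisfies*

$$q(x)\le1,\qquad \int_{\mathbb R^d\setminus\Omega}q\le Ce^{-c\lambda},\qquad \int(q-1_{\Omega_0})^2\le C\Big(\frac{R(\theta)}\lambda+\frac1{\sqrt\lambda}\Big).$$

**Proof** See Appendix A.3.

**Proof of Theorem 2.2** For (i), take $\lambda=c\sqrt B$ in Proposition 2.3. Both classifiers are bounded away from 0 and 1, so $K_{COND}\le C(\lambda\log\lambda)^{-s}$. Proposition 2.1 gives $K_{MAP}\le C\lambda^2\le B$.

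For (ii), let $\lambda\ge C_0R(\theta)$ and take $q$ from Proposition 2.4. The Fourier transforms of $q(x)$ and of $q(1,x)=\eta_\theta(x)q(x)$ have modulus at most $e^{-|\omega|^2/2\lambda}$ at frequency $\omega$.

Let $\xi$ be the least power of two with $\xi^2\ge8s\lambda\log\lambda$. The coefficient of $e^{i\xi x_1}$ in $\eta_*$ is $a\xi^{-s}/2$. All other frequencies of $\eta_*$ differ from $\xi$ by at least $\xi/2$, and their coefficients sum to at most 1. Hence

$$\Big|\int(\eta_*-\eta_\theta)\,q\,e^{-i\xi x_1}dx-\frac a2\xi^{-s}\Big|\le2e^{-\xi^2/8\lambda}\le2\lambda^{-s}.$$

Restricting the integral to $\Omega$ adds an error of at most $Ce^{-c\lambda}$. Both errors are negligible beside $\xi^{-s}\asymp(\lambda\log\lambda)^{-s/2}$. After enlarging $C_0$, we obtain

$$\int_\Omega(\eta_*-\eta_\theta)\,q\,\cos(\xi x_1)\,dx\ge c(\lambda\log\lambda)^{-s/2}. \tag{3}$$

Since $q\le1$ and $\tilde p\ge c$, the left side is at most $C\sqrt{\mathcal E(\theta)}$. Taking $\lambda=C_0R(\theta)$ proves (2). The lower bound on $F$ follows because $K_{MAP}\le B$ implies $R\le C\sqrt B$.

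For (iii), suppose that two values $t>t'$ have the stated property. For every large $r$ there are then $\theta,\theta'$ with $R\le r$ whose classifiers approximate $\eta+tw$ and $\eta+t'w$ with squared error $o((r\log r)^{-s})$. By Proposition 2.1 we may delete their components with $|\mu|>Cr$. With primes referring to $\theta'$,

$$\frac{1+\eta_\theta-\eta_{\theta'}}2=\frac{L_1L'+LL_0'}{(L_1L'+LL_0')+(L_0L'+LL_1')}.$$

Each bracket is the Laplace transform of a finite positive measure supported in $|\mu|\le2Cr$. The right side is therefore a classifier of our model with $R\le2+2Cr$. It approximates $\frac12+\frac{t-t'}2w$, which has the form $\eta_*$, with squared error $o((r\log r)^{-s})$. This contradicts (2). □

### 2.3 Posterior Distribution

Let the prior $\Pi$ be a Dirichlet process with concentration $\alpha$ and base measure $H$. Under $H$ the class is uniform, and $\mu$ is independent of it with density at least $c(1+|\mu|)^{-C}$. A Student distribution is an example. We allow $\alpha$ to depend on the sample size $n$, with $n^{-3}\le\alpha\le C$.

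Given i.i.d. labeled data $(x_i,y_i)$, consider

$$p_d(d\theta|D)\propto\Pi(d\theta)\prod_{i=1}^np(y_i|x_i,\theta)\prod_jp(x_j'|\theta)^{m_j}. \tag{4}$$

The unlabeled points $x_j'\in\Omega$ are arbitrary and may depend on the labeled data. Their weights $m_j\ge0$ have a deterministic total $m\le n$. The case $m=0$ is the discriminative posterior. Taking $x_j'=x_j$ and $m_j=1$ for $j\le n$ gives the ordinary posterior.

The concentration and the unlabeled data turn out to act through their sum. Define

$$\kappa=\alpha+m,\qquad T=e+\frac n\kappa,$$

$$r_n=\Big(\frac T{\log^sT}\Big)^{\frac1{s+2}},\qquad \rho_n=(T\log^2T)^{-\frac s{s+2}},\qquad \nu_n=\Big(\frac{\log^{3d+1}n}n\Big)^{\frac{2s}{2s+d}} .$$

Up to its logarithm, $\nu_n$ is the minimax squared error $n^{-2s/(2s+d)}$ for Hölder class probabilities [9]. We say that a property holds *a posteriori* if, with probability tending to one, the parameters that violate it have mass at most $1/n$ under (4).

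**Theorem 2.5** *Let the truth be $s$-smooth. The following hold a posteriori.*

*(i) In all cases, $\mathcal E(\theta)\le C(\rho_n+\nu_n\log n)$.*

*(ii) If $\rho_n\ge\nu_n$, then $\mathcal E(\theta)\le C\rho_n$ and $R(\theta)\le Cr_n$.*

*(iii) If $\rho_n\ge\nu_n$ and $\tilde\eta=\eta_*$, then*

$$c\rho_n\le\mathcal E(\theta)\le C\rho_n,\qquad cr_n\le R(\theta)\le Cr_n .$$

The proof balances three costs of working at distance $\lambda$: the approximation error, the cost of removing the mixing weight from the neighborhood of the data, and the cost of placing the distant atoms.

**Proposition 2.6** *Let $\lambda_0\le\lambda\le n^2$ and*

$$M=n(\lambda\log\lambda)^{-s}+\kappa\lambda^2+(\lambda\log\lambda)^{d/2}\log n. \tag{5}$$

*Then, a posteriori,*

$$R(\theta)^2\le CM/\kappa,\qquad n\,\mathcal E(\theta)\le C\min\big\{M\log n,\ M+(M/\kappa)^{d/4}\log^{3d+1}n\big\}.$$

**Proof** See Appendices A.4–A.6.

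**Proof of Theorem 2.5** The definitions give $\rho_n=(r_n\log T)^{-s}=r_n^2/T$, and so $\kappa r_n^2\asymp n\rho_n$. Put $\lambda_n=\lambda_0+r_n$. Then $\lambda_n\asymp r_n$ and $\log\lambda_n\asymp\log T$.

Suppose that $\rho_n\ge\nu_n$, or equivalently

$$\rho_n^{-d/2s}\log^{3d+1}n\le n\rho_n. \tag{6}$$

With $\lambda=\lambda_n$, the first two terms of (5) have order $n\rho_n$, and the third is $O(n\rho_n)$ by (6). Thus $M/\kappa\asymp r_n^2$. Since $r_n\le\rho_n^{-1/s}$, Proposition 2.6 and (6) give (ii).

If $\rho_n<\nu_n$, choose $\lambda$ with $(\lambda\log\lambda)^{-s}=\nu_n$. Then $\lambda\le C\lambda_n$, so $\kappa\lambda^2\le Cn\nu_n$ and $M\le Cn\nu_n$. The bound $CM\log n$ in Proposition 2.6 completes (i).

For (iii), inserting $R\le Cr_n$ into (2) gives $\mathcal E\ge c\rho_n$. Inserting $\mathcal E\le C\rho_n$ gives $R\log R\ge cr_n\log T$. Since $r_n\le T$, this implies $R\ge cr_n$. □

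## 3 Practice

### 3.1 Where the samples lie

Take $m=0$ and a fixed $\alpha$. For large $n$, the inequality $\rho_n\ge\nu_n$ holds exactly when $d\le3$. For $d\ge4$ the posterior is therefore minimax up to logarithms, simultaneously for all $s$, although the model has no adjustable variance.

For $d\le3$ and the truth $\eta_*$, posterior samples satisfy

$$R\asymp\Big(\frac n{\log^sn}\Big)^{\frac1{s+2}},\qquad K_X\asymp R^2,\qquad \mathcal E\asymp(n\log^2n)^{-\frac{2s}{2s+4}}.$$

The exponent of the error is the minimax exponent of a four-dimensional problem.

**Example.** If $d=s=1$, the distance has order $(n/\log n)^{1/3}$. A typical posterior sample gives each observed $x_i$ a log-density of order $-(n/\log n)^{2/3}$. Its classifier nevertheless converges, with squared error of order $(n\log^2n)^{-1/3}$. The minimax rate is $n^{-2/3}$.

The samples escape to infinity for *every* $s$-smooth truth that is not real-analytic on $\Omega$. To see this, suppose that $\mathcal E(\theta_k)\to0$ while $R(\theta_k)$ stays bounded. Pass to a vaguely convergent subsequence. The functions $L_y$ converge pointwise to analytic functions, and the limit of $L$ is positive by Proposition 2.1. Thus $\tilde\eta=L_1/L$ is analytic. For any other truth, Theorem 2.5(i) forces $R$ to exceed every fixed bound a posteriori.

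### 3.2 Including unlabeled data

With $\alpha=n^{-3}$ and $m=0$ we have $\rho_n\le n^{-4s/(s+2)}\le\nu_n$. The posterior is then minimax up to logarithms for all $d$ and $s$.

Now add one unlabeled point, anywhere in $\Omega$, with its ordinary likelihood. This makes $T\asymp n$. For $d\le3$ and the truth $\eta_*$, the error returns to the order $(n\log^2n)^{-s/(s+2)}$, which is worse by a power of $n$.

For general $m\ge1$, the minimax exponent survives up to about $m=n^{(d-4)/(2s+d)}$ and is lost at every larger power of $n$. At $\eta_*$ the posterior is consistent if and only if $m=o(n)$. In particular, the ordinary posterior is inconsistent.

### 3.3 Averaged predictions

Predictions in [1] use the posterior mean $\bar\eta=\int\eta_\theta\,p_d(d\theta|D)$. By convexity it inherits the upper bounds of Theorem 2.5. Averaging could in principle remove the error of individual samples. For $s<1$ it does not.

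**Proposition 3.1** *In Theorem 2.5(iii), let $s<1$ and $m=o(n)$. Then $\int(\bar\eta-\eta_*)^2\tilde p\asymp\rho_n$ with probability tending to one.*

**Proof** See Appendix A.7.

## 4 Discussion

For mixtures whose variances are bounded below, leaving the data is necessary for accurate classification. Theorem 2.2 shows that no prior or training method avoids it. A sampler that confines the means to a neighborhood of the data therefore has an error floor, which supports the advice on proposal distributions in [1].

The heavy tail of $H$ is used only in Appendix A.4. For a Gaussian $H$, the last factor $\log n$ in (5) becomes $\lambda^2+\log n$. With fixed $\alpha$ and $m=0$, the same proof then gives the upper bound $n^{-2s/(2s+d+4)}$ up to logarithms. We have not proved a matching lower bound for that prior.

Our posterior upper bounds concern squared error, whereas the lower bounds also hold for $K_{COND}$. We do not know whether Proposition 3.1 extends to $s\ge1$, and we make no claim about mixing times.

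## References

[1] K. Puolamäki, J. Salojärvi, E. Savia and S. Kaski. Discriminative MCMC. Report E1, Publications in Computer and Information Science, Helsinki University of Technology, 2006.

[2] J. Salojärvi, K. Puolamäki, E. Savia and S. Kaski. Inference with discriminative posterior. arXiv:0807.3470, 2008.

[3] E. S. Ristad and P. N. Yianilos. On the strange a posteriori degeneracy of normal mixtures, and related reparameterization theorems. Report TR-541-96, Princeton University, 1996.

[4] G. C. Calafiore, S. Gaubert and C. Possieri. A universal approximation result for difference of log-sum-exp neural networks. arXiv:1905.08503, 2019.

[5] B. J. K. Kleijn and A. W. van der Vaart. Misspecification in infinite-dimensional Bayesian statistics. *Annals of Statistics*, 34, 2006.

[6] A. Norets and D. Pati. Adaptive Bayesian estimation of conditional densities. *Econometric Theory*, 33, 2017.

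[7] N. Bariletto, H. Nguyen, N. Ho and A. Rinaldo. On Bayesian softmax-gated mixture-of-experts models. arXiv:2604.20551, 2026.

[8] F. G. Cozman, I. Cohen and M. C. Cirelo. Semi-supervised learning of mixture models. In *Proceedings of ICML*, 2003.

[9] Y. Yang. Minimax nonparametric classification, Part I: Rates of convergence. *IEEE Transactions on Information Theory*, 45, 1999.

[10] W. Jiang and C.-H. Zhang. General maximum likelihood empirical Bayes estimation of normal means. *Annals of Statistics*, 37, 2009.

[11] W. Shen, S. T. Tokdar and S. Ghosal. Adaptive Bayesian multivariate density estimation with Dirichlet mixtures. *Biometrika*, 100, 2013.

[12] G. J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical Journal*, 29, 1962.

[13] S. Ghosal, J. K. Ghosh and A. W. van der Vaart. Convergence rates of posterior distributions. *Annals of Statistics*, 28, 2000.

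## A Appendix: Proofs

Throughout, $\varphi_\lambda$ is the density of $\mathcal N(0,I/\lambda)$.

### A.1 The distance is Lipschitz

**Proof of Proposition 2.1** We use a gradient bound known from empirical Bayes theory [10]. Put $U=u^2/2$, and let $\mathrm E_x$ be expectation under the probability measure proportional to $e^{-|x-\mu|^2/2}d\theta$. Then $\nabla U=\mathrm E_x(x-\mu)$. By Jensen's inequality,

$$\tfrac12|\nabla U|^2\le\mathrm E_x\tfrac12|x-\mu|^2\le\log\mathrm E_xe^{|x-\mu|^2/2}=U.$$

Thus $\sqrt{2U+\epsilon}$ is 1-Lipschitz for every $\epsilon>0$, and so is $u$. In particular, $|u(x)-R|\le2+\sqrt d$ on $\Omega$.

The bounds on $K_X$ and $L$ follow from

$$K_X=\text{const}+\tfrac12\int u^2\tilde p,\qquad L(x)=e^{(|x|^2-u(x)^2)/2}.$$

For $t\ge\sqrt d$, the components with $|\mu|>t$ contribute at most $e^{d/2-(t-\sqrt d)^2/2}$ to $L(x)$. Taking $t=Cr$ gives the last claim. □

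### A.2 Distant components imitate narrow ones

**Proof of Proposition 2.3** We first correct for Gaussian smoothing, as is usual in mixture approximation [6, 11].

Let $f_\xi$ be the trigonometric polynomials in the definition of smoothness, and put $s'=\min(s,\frac12)$. Let $\xi$ be the largest power of two with $d\xi^2\le\frac{s'}2\lambda\log\lambda$, and write $f=f_\xi$.

Bernstein's inequality says that a partial derivative multiplies the supremum norm of a trigonometric polynomial by at most its degree. Applying it to the differences $f_{2^{j+1}}-f_{2^j}$ and summing gives $\|\partial_if\|_\infty\le C\xi^{1-s'}$. Further applications give $\|\Delta^kf\|_\infty\le C(d\xi^2)^k\xi^{-s'}$ for $k\ge1$.

The trigonometric polynomial

$$g=\sum_{k\ge0}\frac{(-\Delta/2\lambda)^kf}{k!}$$

satisfies $\varphi_\lambda*g=f$ and

$$\|g-f\|_\infty\le C\xi^{-s'}e^{d\xi^2/2\lambda}\le C\lambda^{-s'/4}.$$

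For large $\lambda$, it follows that $g$ has values in $[\delta/2,1-\delta/2]$.

Next we discretize. Let $h=c_1(\lambda\log\lambda)^{-1/2}$, with $c_1$ so small that $\xi\le\pi/h$. Poisson summation gives

$$h^d\sum_{z\in h\mathbb Z^d}\varphi_\lambda(x-z)e^{i\omega\cdot z}=\sum_{k\in\mathbb Z^d}e^{i(\omega+2\pi k/h)\cdot x}\,e^{-|\omega+2\pi k/h|^2/2\lambda}.$$

If $|\omega|_\infty\le\xi$, the terms with $k\ne0$ total at most $C\lambda^{-\pi^2/(2c_1^2)}$. The function $g$ has at most $(2\xi+1)^d$ Fourier coefficients, each of modulus at most 1. For $x\in\Omega$, the lattice points outside $[-2,2]^d$ contribute at most $Ce^{-c\lambda}$.

Put $Z=h\mathbb Z^d\cap[-2,2]^d$. For small enough $c_1$ we therefore have, uniformly on $\Omega$,

$$h^d\sum_{z\in Z}\varphi_\lambda(x-z)g(z)=f(x)+O(\lambda^{-s}),\qquad h^d\sum_{z\in Z}\varphi_\lambda(x-z)=1+O(\lambda^{-s}). \tag{7}$$

Let $g_1=g$ and $g_0=1-g$. For each $y$ and $z\in Z$, give $\theta_\lambda$ an atom at $(y,\lambda z)$ with weight proportional to $g_y(z)e^{(\lambda^2-\lambda)|z|^2/2}$. Then, with the same constant for both classes,

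$$L_y(x)\propto e^{\lambda|x|^2/2}\sum_{z\in Z}g_y(z)\varphi_\lambda(x-z).$$

By (7), $\eta_{\theta_\lambda}=f+O(\lambda^{-s})$, which proves the error bound. The claims about the atoms follow from the construction and from $\lambda h\to\infty$. □

### A.3 Narrow components imitate distant ones

**Proof of Proposition 2.4** Define

$$q_b(y,x)=\frac{L_y(x)\varphi_\lambda(x-b)}{N(b)},\qquad N(b)=\int L(x)\varphi_\lambda(x-b)\,dx,\qquad q=\int_{\Omega_0}q_b\,db .$$

The density $q(y,x)$ is $L_y(x)$ times a positive function of $x$, so its classifier is $\eta_\theta$. Completing the square gives

$$e^{\mu\cdot x}\varphi_\lambda(x-b)=e^{\mu\cdot b+|\mu|^2/2\lambda}\,\varphi_\lambda(x-b-\mu/\lambda).$$

Hence $q_b$ is a mixture of the distributions $\mathcal N(b+\mu/\lambda,I/\lambda)$, with mixing measure

$$N(b)^{-1}e^{\mu\cdot b-(1-1/\lambda)|\mu|^2/2}\,d\theta. \tag{8}$$

In particular, $N(b)$ is finite, since we may assume $\lambda\ge2$.

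*The density bound.* Fix $x$ and put $v=\nabla\log L(x)$. The function $\log L$ is convex, so $L(x')\ge L(x)e^{v\cdot(x'-x)}$ for all $x'$. Integration gives $N(b)\ge L(x)e^{v\cdot(b-x)+|v|^2/2\lambda}$. Therefore

$$q_b(x)\le\varphi_\lambda(x-b)\,e^{v\cdot(x-b)-|v|^2/2\lambda}=\varphi_\lambda(x-b-v/\lambda).$$

The vector $v$ does not depend on $b$. Integrating over $b$ yields $q(x)\le1$.

*The tail bounds.* For $b\in\Omega_0$ we have $N(b)\ge L(b)\ge e^{-CR^2}$. The measure (8) thus gives $\{|\mu|>t\}$ mass at most $e^{CR^2-t^2/8}$. Under $q_b$, the probability that $|x-b|_\infty>t$ is consequently at most

$$\beta(t)=\min\{1,e^{CR^2-\lambda^2t^2/32}\}+2d\,e^{-\lambda t^2/8}.$$

For large $C_0$ we have $\beta(\frac12)\le Ce^{-c\lambda}$, which bounds the mass outside $\Omega$.

Finally, $q\le1$ and $\int q=1$ imply

$$\int(q-1_{\Omega_0})^2\le\int|q-1_{\Omega_0}|=2\int_{\mathbb R^d\setminus\Omega_0}q\le2\int_{\Omega_0}\beta(\operatorname{dist}(b,\partial\Omega_0))\,db .$$

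The last expression is at most $4d\int_0^\infty\beta(t)\,dt\le C(R/\lambda+\lambda^{-1/2})$. □

### A.4 Prior mass at a given distance

**Proposition A.1** *Let $\lambda_0\le\lambda\le n^2$. There is a set $S$ on which $R\le C\lambda$ and $\sup_\Omega|\eta_\theta-\tilde\eta|\le C(\lambda\log\lambda)^{-s/2}$, such that*

$$-\log\Pi(S)\le C\alpha\lambda^2+C(\lambda\log\lambda)^{d/2}\log n .$$

**Proof** Let $\pi_1,\dots,\pi_J$ be the weights of $\theta_\lambda$, and put $\tau=\lambda^{-s-1}$. Let $A_j$ be the cube of side $\tau$ around the $j$th atom, within its class. These sets are disjoint. Let $A_0$ be the complement of their union.

The vector $(\theta(A_j))_{j=0}^J$ is a normalized vector of independent gamma variables $\gamma_j$ with shapes $a_j=\alpha H(A_j)$. Consider the event

$$\pi_j\le\gamma_j\le(1+\tau)\pi_j\quad(1\le j\le J),\qquad\gamma_0\le e^{-C'\lambda^2}.$$

Moving a mean within $A_j$ changes $\mu\cdot x-|\mu|^2/2$ by $O(\lambda\tau)$ on $\Omega$. The set $A_0$ contributes at most $e^{d/2}\gamma_0$ to the unnormalized $L$. For large $C'$ this is a fraction $O(\lambda^{-s})$ of the total, by Proposition 2.1. On the event, therefore, $\eta_\theta=\eta_{\theta_\lambda}+O(\lambda^{-s})$. Since $\sum_j\gamma_j\le3$, we also have $R\le C\lambda$.

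The shapes are bounded, so $1/\Gamma(a_j)\ge ca_j$. The condition on $\gamma_j$ for $j\ge1$ thus has probability at least $ca_j\tau\pi_j^{a_j}$. The condition on $\gamma_0$ has probability at least $ce^{-C'a_0\lambda^2}$.

The assumptions on $H$, $\alpha$ and $\lambda$ give $ca_j\tau\ge n^{-C}$. Also $\pi_j\ge e^{-C\lambda^2}$ and $\sum_ja_j=\alpha$. The event therefore has probability at least $n^{-CJ}e^{-C\alpha\lambda^2}$. □

### A.5 Counting classifiers at a given distance

The *entropy* of a parameter set will mean the logarithm of the least number of cells needed to partition it so that classifiers in one cell differ by at most $1/n$ on $\Omega$. The next bound places no restriction on the number of components.

**Proposition A.2** *If $2\le r\le n^C$, the set $\{R\le r\}$ has entropy at most $Cr^{d/2}\log^{3d+1}n$.*

**Proof** Write $\ell=\log n$. Replace $r$ by a perfect square between $r+\ell$ and $4(r+\ell)$. It suffices to prove the bound $Cr^{d/2}\ell^{2d+1}$ for the new $r$. By Proposition 2.1 we may discard the components with $|\mu|>Cr$, at a relative error of $n^{-2}$.

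*Few pairs of locations matter.* Cover the remaining means by unit lattice cubes $I$ with centers $\mu_I$. There are $J\le n^C$ such cubes. Let $L^I$ be the contribution of $I$ to $L$. On $\Omega$,

$$L^I(x)=L^I(0)\,e^{\mu_I\cdot x+O(1)}.$$

Call $(x,I)$ *active* if $L^I(x)\ge\epsilon L(x)$, where $\epsilon=n^{-2}/J$. At each $x$, the inactive cubes contribute at most $n^{-2}L(x)$. Two active pairs satisfy

$$L^I(x)L^{I'}(x')\ge\epsilon^2L(x)L(x')\ge\epsilon^2L^{I'}(x)L^I(x').$$

It follows that $(\mu_I-\mu_{I'})\cdot(x-x')\ge-C\ell$.

We now use Minty's parameterization of monotone sets [12]. In the coordinates $X=\sqrt r\,x$ and $V=\mu_I/\sqrt r$, the last inequality gives

$$|X-X'|^2+|V-V'|^2\le|(X+V)-(X'+V')|^2+C\ell .$$

The sums $X+V$ lie in $Cr^{d/2}$ unit cubes. The active pairs with sum in one such cube form a set of diameter $O(\sqrt\ell)$ in $\mathbb R^{2d}$, which meets $O(\ell^d)$ unit lattice cubes.

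Tile $\Omega$ by cubes $P$ of side $r^{-1/2}$. Tile the space of means by cubes $Q$ of side $r^{1/2}$, each a union of cubes $I$. We have shown that at most $Cr^{d/2}\ell^d$ boxes $P\times Q$ contain an active pair.

*Each box has a short description.* Let $x_P$ and $\mu_Q$ be the centers of $P$ and $Q$. For $x\in P$, the contribution of $Q$ to $L_y$ is

$$L_y^Q(x)=L_y^Q(x_P)\,e^{\mu_Q\cdot(x-x_P)}\,\mathrm E\,e^{\zeta\cdot z},\qquad z=\sqrt r\,(x-x_P).$$

Here $\zeta=(\mu-\mu_Q)/\sqrt r$ has a distribution that does not depend on $x$. Both $z$ and $\zeta$ lie in $[-\frac12,\frac12]^d$.

By Taylor expansion, the moments of $\zeta$ up to degree $C\ell$, rounded to precision $n^{-2}$, determine the expectation with relative error $O(n^{-2})$. There are $O(\ell^d)$ such moments.

For large $C'$, the terms with $L_y^Q(x_P)<e^{-C'r^2}$ total at most $n^{-2}L(x)$, and we drop them. For the other terms, $\log L_y^Q(x_P)$ lies in $[-C'r^2,d/2]$, and we round it to precision $n^{-2}$.

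Naming a box and recording these numbers takes $O(\ell^{d+1})$ bits. The descriptions of all active boxes determine $L_0$ and $L_1$ within $O(n^{-2})L$, and hence $\eta_\theta$ within $O(n^{-2})$. Grouping parameters with the same description proves the bound. □

### A.6 Concentration of the posterior

**Proof of Proposition 2.6** We follow the prior mass and entropy method of [13]. Note that (5) gives $M\ge n^{d/(2s+d)}$. The posterior is proportional to $\Lambda W\,d\Pi$, where

$$\Lambda(\theta)=\prod_i\frac{p(y_i|x_i,\theta)}{\tilde p(y_i|x_i)},\qquad W(\theta)=\prod_je^{-m_ju(x_j')^2/2}.$$

For each $\theta$ we have $\mathrm E\Lambda=1$. Whatever the points $x_j'$ are, Proposition 2.1 gives

$$e^{-CmR^2}\le W\le\overline W:=e^{-m(R-2-\sqrt d)_+^2/2}\le1 .$$

*The normalizing constant.* Lemma 8.1 of [13] states the following. Suppose a probability measure is supported on models whose Kullback–Leibler divergence from the truth, and whose second moment of the log-likelihood ratio, are at most $\epsilon^2$. Then its integral of $\Lambda$ is at least $e^{-2n\epsilon^2}$ with probability at least $1-1/(n\epsilon^2)$.

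Apply this to $\Pi$ conditioned on the set $S$ of Proposition A.1, pairing each classifier with the true marginal $\tilde p(x)$. These classifiers are bounded away from 0 and 1, so we may take $n\epsilon^2=CM$. On $S$ we also have $W\ge e^{-Cm\lambda^2}$. Hence, for a constant $C_1$ and with probability tending to one,

$$\int\Lambda W\,d\Pi\ge e^{-C_1M}. \tag{9}$$

By Markov's inequality and (9), any deterministic set $G$ with

$$\int_G\overline W\,d\Pi\le e^{-(C_1+2)M} \tag{10}$$

has posterior mass at most $e^{-M}$, with probability tending to one.

*The distance.* Under the prior, $\theta\{|\mu|\le1\}$ has the distribution $\mathrm{Beta}(\alpha b,\alpha(1-b))$, where $b=H\{|\mu|\le1\}\in(0,1)$. Since $\alpha$ is bounded, its distribution function is at most $Ct^{\alpha b}$ for $t\le\frac12$. By (1), $\Pi\{R>r\}\le Ce^{-c\alpha r^2}$ for all $r$ above a constant. Therefore

$$\int_{\{R>r\}}\overline W\,d\Pi\le Ce^{-c\kappa r^2}.$$

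Choose $r^2=C_2M/\kappa$, which is at least $C_2\lambda^2$. For large $C_2$, the complement of $\mathcal F_1=\{R\le r\}$ satisfies (10). This proves the bound on $R$. Also $r\le n^C$, so by Proposition A.2 the entropy of $\mathcal F_1$ is at most $C(M/\kappa)^{d/4}\log^{3d+1}n$.

*A second entropy bound.* We use stick-breaking, as in [11]. Put $t=C_3(r^2+\log n)$. Let $\mathcal F_2$ consist of those $\theta\in\mathcal F_1$ that have mass at most $e^{-t}$ outside some $J$ atoms.

The negative logarithm of the mass left after $J$ breaks is a sum of $J$ independent exponential variables of rate $\alpha$. Thus

$$\Pi(\mathcal F_1\setminus\mathcal F_2)\le\Pr\{\mathrm{Poisson}(\alpha t)\ge J\}\le e^{2\alpha t-J}.$$

Since $\alpha t\le CM$, this set satisfies (10) for some $J\le CM$.

For $\theta\in\mathcal F_2$, discard the remaining mass, the atoms of weight below $e^{-t}/J$, and the atoms with $|\mu|>\sqrt{2t}+\sqrt d$. On $\Omega$ this changes $L$ by at most $3e^{d/2-t}$, which is at most $n^{-2}L$ for large $C_3$. The retained coordinates and log-weights are bounded by $n^C$. Rounding them to precision $n^{-C'}$ changes each term by a relative amount $n^{-2}$. The entropy of $\mathcal F_2$ is therefore at most $CJ\log n\le CM\log n$.

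*The error.* Let $\mathcal F$ be either $\mathcal F_1$ or $\mathcal F_2$, and let $\mathcal H$ be its entropy. Consider a cell that contains some $\theta'$ with $\mathcal E(\theta')>\epsilon^2$. The function $v(y|x)=p(y|x,\theta')+1/n$ dominates every conditional distribution in the cell. Moreover,

$$\sum_y\sqrt{v(y|x)\tilde p(y|x)}\le1+\frac1n-\frac12\Big(\sqrt{v(1|x)}-\sqrt{\tilde\eta(x)}\Big)^2\le1+\frac2n-\frac{(\eta_{\theta'}(x)-\tilde\eta(x))^2}{24}.$$

It follows that $\mathrm E\sup_{\text{cell}}\Lambda^{1/2}\le e^{2-n\epsilon^2/24}$. By Markov's inequality and a union bound, $\Lambda\le e^{-n\epsilon^2/24}$ throughout $\mathcal F\cap\{\mathcal E>\epsilon^2\}$, except with probability $e^{\mathcal H+2-n\epsilon^2/48}$.

Take $n\epsilon^2=C(M+\mathcal H)$ with $C$ large. By (9) and $W\le1$, the set $\mathcal F\cap\{\mathcal E>\epsilon^2\}$ then has posterior mass at most $e^{-M}$, with probability tending to one. Use whichever of $\mathcal F_1,\mathcal F_2$ has the smaller entropy. The total excluded mass is at most $3e^{-M}$, which is below $1/n$ for large $n$. □

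### A.7 Averaging does not remove the error

**Proof of Proposition 3.1** Only the lower bound remains. Since $m=o(n)$, we have $r_n\to\infty$.

Consider any $\theta$ with $R\le Cr_n$ and $\mathcal E\le C\rho_n$. Put $\lambda=Kr_n$ for a large constant $K$. For large $n$, Proposition 2.4 gives $\int(q-1_{\Omega_0})^2\le C/K$. By (3) and the Cauchy–Schwarz inequality,

$$\int_{\Omega_0}(\eta_*-\eta_\theta)\cos(\xi x_1)\,dx\ge\big(cK^{-s/2}-CK^{-1/2}\big)\sqrt{\rho_n},$$

where $c$ and $C$ do not depend on $K$. Since $s<1$, we can fix $K$ so that the bracket is positive.

The frequency $\xi$ depends only on $\lambda$, so the left side is the same affine functional of $\eta_\theta$ for all these $\theta$. By Theorem 2.5, with probability tending to one the other parameters have posterior mass at most $1/n=o(\sqrt{\rho_n})$. Averaging therefore gives

$$\int_{\Omega_0}(\eta_*-\bar\eta)\cos(\xi x_1)\,dx\ge c\sqrt{\rho_n}.$$

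The Cauchy–Schwarz inequality and $\tilde p\ge c$ complete the proof. □
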